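\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{assumption}{subsection}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pb}{\bar{\Phi}}

\begin{document}

\title{\bf An Intersection--Union Principle for Arbitrary Logical Combinations of Excursion Sets under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Images acquired under $M$ study conditions are routinely thresholded and then combined by logical operations. A conjunction needs no correction for the number of conditions, whilst a disjunction needs a factor of $M$. We determine the correction for every logical statement, exactly under independence and up to a factor of two under unknown correlation. It is governed by $\kappa$, the length of the longest disjunction obtainable from the statement by fixing the status of some conditions. For jointly Gaussian estimates with known variances, the worst-case probability of asserting a false statement at threshold $a$ equals $1-\Phi(a)^{\kappa}$ under independence, and is at most $2\kappa\{1-\Phi(a)\}$ under any correlation. The constant $2$ cannot be reduced in general, and marginal normality is not sufficient. For ``exactly one condition is active'' and for symmetric differences $\kappa=1$, and for almost all statements $\kappa\le\log_2(2M)$; in these cases the classical argument charges about $M$. In the same model we construct spatial confidence regions, made of the cells of a fixed partition, which are valid in finite samples for every level $\alpha\le 1/2$, every continuous signal and every covariance. Their correction counts only $\kappa$ and the number of cells left undecided. We also show that, when the covariance is known, the likelihood ratio statistic is dominated by $\chi^2_\kappa$, and that the fixed-threshold bound extends to transformed $t$-statistics.
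\end{abstract}

\noindent{\it Keywords: Excursion Sets, Confidence Regions, Intersection--Union Tests, Multiple Testing, Boolean Functions}

\section{Introduction}

Many imaging studies estimate several signals $\mu^1,\dots,\mu^M$ on a common domain $S\subset\R^N$, one for each study condition. Condition $i$ is called active on the excursion set $\{s:\mu^i(s)\ge c\}$, and the scientific question usually concerns a combination of these sets. A neuroscientist who presents several categories of stimuli may look for tissue that responds to all of them. They may equally look for tissue that responds to exactly one, or to some but not to others. Each such question is a logical statement about which conditions are active, and it defines a region $\F_c$ on which the statement is true.

Building on \citet{SSS}, \citet{MSN} constructed confidence regions $\hat\F_c^+\subseteq\F_c\subseteq\hat\F_c^-$ for conjunctions and disjunctions of possibly negated conditions, allowing any dependence between the images. They also noted that simply intersecting $M$ separate confidence regions may multiply the error rate by as much as $M$. \citet{TRS} weakened the regularity assumptions of this type of theory, and \citet{MT} extended it to symmetric differences. These results are limit theorems at a fixed signal. Regions obtained by inverting a simultaneous confidence band \citep{RTS} inherit any finite-sample validity that the band has, but the band must pay for the whole domain and for every condition.

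Behind this work lies a more basic question, which is already present at a single location. If each image is thresholded and the results are combined by logic, how large a multiplicity correction does a given statement need? For a conjunction, none is needed. This is the intersection--union principle \citep{Berger,Nichols}. For ``at least $l$ of $M$'' the factor is $M-l+1$ \citep{BH}. The same reasoning applies to any statement: one splits the null hypothesis into intersections and applies Bonferroni's inequality to each. The resulting factor is sharp for monotone statements, but it can be far too large when conditions appear both negated and unnegated.

We are aware of better results only for particular problems. For ``some effects are positive and some negative'', \citet{GS} and \citet{PG} showed that independent estimates count as $M-1$ tests. \citet{MMS} treated the same statement for two correlated estimates. In rank verification, unadjusted two-sided comparisons suffice to confirm that the observed winner is the true winner \citep{GM,HF}, and \citet{Sood} established this for arbitrary Gaussian covariance.

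This work answers the question for all statements. Let $\kappa$ be the length of the longest disjunction, of possibly negated conditions, to which the statement can be reduced by fixing the status of the other conditions. Let $\Phi$ be the standard normal distribution function and $\Pb=1-\Phi$. For jointly Gaussian $z$-scores thresholded at $\pm a$, we prove that
\begin{equation}\label{headline}
1-\Phi(a)^{\kappa}\;\le\;\sup\,\PP[\text{the statement is asserted although it is false}]\;\le\;2\kappa\Pb(a),
\end{equation}
where the supremum is over all means and all correlation matrices. The left side is the exact value under independence. Thus a statement costs, up to a factor of two, only as much as the longest disjunction hidden inside it. The upper bound cannot be obtained from a union bound, since it is false when the scores are only marginally Gaussian.

To prove it, we grow the noise as a Brownian motion and follow the nearest configuration in which the statement is false. That configuration keeps changing, but it never disagrees with the data in more than $\kappa$ conditions. The same device yields spatial confidence regions in finite samples. Under Gaussian noise with known variances, and for levels $\alpha\le1/2$, it suffices to correct for $\kappa$ times the number of cells in the \emph{observed} band $\hat\F_c^-\setminus\hat\F_c^+$. No assumption is made on the geometry of the boundary.

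Several ingredients have precedents. The combinatorial step is close to the lemma of \citet{Nisan} on minimal sensitive blocks of Boolean functions. Comparing a distance function with a radial solution of the heat equation goes back to \citet{CY}, and \citet{Klartag} used a martingale to bound the Gaussian measure of tubes around complex-analytic sets. Our treatment of the independent case starts from the variation-diminishing argument of \citet{Shaffer80}. The spatial construction is a step-down rule in the sense of \citet{Holm}, and its analysis borrows from closed testing \citep{MPG}.

Section \ref{sec2} gives the notation, assumptions and main results, with examples. Section \ref{sec3} treats the linear model with estimated variances, and Section \ref{sec4} discusses limitations. All proofs are given in Appendix \ref{app}.

\section{Confidence Regions for Arbitrary Logical Combinations}\label{sec2}

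\subsection{Notation}

A \emph{pattern} is a vector $y\in\{-1,1\}^M$. The pattern of $z\in\R^M$ has $y_i=1$ exactly when $z_i\ge0$. A \emph{statement} is a non-empty proper subset $A$ of $\{-1,1\}^M$, listing the patterns for which it is true. Its region is
\[
\F_c(A)=\{s\in S:\text{the pattern of }(\mu^i(s)-c)_{i\le M}\text{ lies in }A\}.
\]
Writing $u_-=\max(-u,0)$, we define the \emph{margin} of $A$ at $z$ by
\[
r_A(z)=\min_{y\notin A}\ \max_{i}\ (y_iz_i)_- .
\]
We say that $A$ is \emph{asserted} at threshold $a>0$ if $r_A(z)>a$. This means that the signs of the scores with $|z_i|>a$ force the statement to be true, whatever the other signs may be. For the conjunction, $A$ is asserted when $\min_iz_i>a$ and its complement $A^c$ is asserted when $\min_iz_i<-a$. Up to ties, this is the rule of \citet{MSN}.

We call $A$ \emph{null} at $\theta$ if $r_A(\theta)=0$. This covers every $\theta$ at which $A$ is false, and all limits of such points. If $r_A(z)>0$, the pattern of $z$ lies in $A$. Hence two disjoint statements never have positive margin at the same point.

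A \emph{face} of dimension $k$ is a set of patterns obtained by fixing $M-k$ coordinates. Our central quantity is
\[
\kappa(A)=\max\{k:\text{some face of dimension $k$ contains exactly one pattern outside }A\}.
\]
On such a face, $A$ is a disjunction of $k$ possibly negated conditions. We always have $1\le\kappa(A)\le M$.

For comparison, let $C(A)$ be the least $k$ such that every pattern outside $A$ has $k$ coordinates whose values already force $A$ to be false. A false assertion requires a significant error in one of these coordinates. The classical intersection--union argument therefore bounds the error probability by $C(A)\Pb(a)$.

\subsection{Assumptions}

Let $\hat\mu^i_n(s)$ estimate $\mu^i(s)$ with standard error $\tau_n\sigma^i(s)$, and put
\[
Z^i(s)=\frac{\hat\mu_n^i(s)-c}{\tau_n\sigma^i(s)},\qquad \theta^i(s)=\frac{\mu^i(s)-c}{\tau_n\sigma^i(s)}.
\]

\begin{assumption}\label{gauss}
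The standard errors are known, positive and continuous. The fields $G^i=Z^i-\theta^i$ are jointly Gaussian and centred, with unit variances and continuous sample paths.
\end{assumption}

\begin{remark}
The correlation across space and across conditions is arbitrary and unknown, and may be singular. Estimated variances and asymptotically Gaussian noise are considered in Section \ref{sec3}.
\end{remark}

\begin{assumption}\label{cells}
The functions $\mu^i$ are continuous. The domain $S$ is partitioned, without reference to the data, into $p<\infty$ non-empty connected sets, called cells.
\end{assumption}

\begin{remark}
When $S$ is a finite lattice, the cells are the voxels and continuity is no restriction. In general, the signals may have plateaus, tangencies and shared or nearly shared boundaries.
\end{remark}

\subsection{Theory}

Our first theorem concerns a single Gaussian vector. For statements $A_1,\dots,A_J$, define
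\begin{equation}\label{K}
K=\max_{y\in\{-1,1\}^M}\ \sum_{j:\,y\in A_j}\kappa(A_j).
\end{equation}
For one statement $K=\kappa(A)$. For pairwise disjoint statements $K=\max_j\kappa(A_j)$, however many there are.

\begin{theorem}\label{main}
Let $Z\sim N(\theta,\Sigma)$ in $\R^M$ have unit variances, and let $a>0$.
\begin{enumerate}[label=(\alph*)]
\item For every $\theta$, every $\Sigma$ and all statements $A_1,\dots,A_J$,
\[
\E\,\#\{j: r_{A_j}(\theta)=0,\ r_{A_j}(Z)>a\}\le 2K\Pb(a).
\]
In particular, a null statement $A$ is asserted with probability at most $2\kappa(A)\Pb(a)$.
\item If $\Sigma$ is the identity, then for every statement $A$,
\[
\sup_{\theta:\,r_A(\theta)=0}\PP[r_A(Z)>a]=1-\Phi(a)^{\kappa(A)}.
\]
The supremum is unchanged if it is restricted to those $\theta$ at which $A$ is false.
\end{enumerate}
\end{theorem}

Together, the two parts give \eqref{headline}. Logical refinements of the Bonferroni method count how many null hypotheses can hold simultaneously \citep{Shaffer86}. In contrast, \eqref{K} counts how many \emph{alternatives} can hold simultaneously.

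\begin{example}\label{extable}
The table compares the classical factor with $\kappa$ for statements about the number of active conditions. Here $M\ge2$ and $1\le l\le u\le M-1$. The entries follow from the fact that, on a face of dimension $k$, this number takes $k+1$ consecutive values, of which only the two extreme ones are taken just once.
\begin{center}
\begin{tabular}{lcc}
\hline
Number of active conditions & $C(A)$ & $\kappa(A)$\\
\hline
all (intersection) & $1$ & $1$\\
at least one (union) & $M$ & $M$\\
at least $l$ & $M-l+1$ & $M-l+1$\\
some but not all & $M$ & $M-1$\\
between $l$ and $u$ & $\max(M-l+1,\,u+1)$ & $u-l+1$\\
exactly one & $M$ & $1$\\
odd (symmetric difference) & $M$ & $1$\\
\hline
\end{tabular}
\end{center}
To assert at level $0.05$ that a given voxel responds to exactly one of $50$ stimuli, the classical threshold is $3.09$. By Theorem \ref{main}, $1.96$ suffices under any correlation.

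A large gap is typical. Choose a set of patterns $A$ uniformly at random, and let $k$ be the least integer with $2^k>2M$. A given face of dimension $k$ has exactly one pattern outside $A$, or none inside $A$, with probability $(2^k+1)2^{-2^k}\le(4M+1)4^{-M}$. There are at most $3^M$ faces, and any larger face with either property contains one of dimension $k$ with that property. So, with probability tending to one as $M\to\infty$,
\[
\kappa(A)\le\log_2(2M)\qquad\text{and}\qquad C(A)\ge M-\log_2(2M).
\]
\end{example}

Part (b) also identifies the exact scope of the intersection--union principle for independent estimates.

\begin{corollary}\label{free}
Let $\Sigma$ be the identity and $a>0$. The rule $r_A(Z)>a$ has level $\Pb(a)$ if and only if $A$ is a disjunction of conjunctions of possibly negated conditions, any two of which contradict one another in at least two conditions.
\end{corollary}

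\begin{example}[The constant $2$ is needed]\label{extwo}
Let $M=2k$, and let $A$ state that $y_{2l-1}\ne y_{2l}$ for some $l\le k$. A face with exactly one pattern outside $A$ has at most one free coordinate in each pair, so $\kappa(A)=k$. Take $\theta=0$ and $Z_{2l}=-Z_{2l-1}$, with independent pairs. The error probability is then $1-\{1-2\Pb(a)\}^k$. Its ratio to $2k\Pb(a)$ tends to one as $a\to\infty$, and equals one when $k=1$.
\end{example}

\begin{example}[Joint normality is needed]\label{exjoint}
Let $A$ state that exactly one condition is active, and let $\theta_i=-b<0$ for all $i$. Put $q=\min\{\Phi(b-a),M\Pb(b+a)\}$, and take disjoint events $E_1,\dots,E_M$ of probability $q/M$ in an atomless probability space. We can choose $Z_i\sim N(-b,1)$ so that $Z_i>a$ on $E_i$ and $Z_i<-a$ on every other $E_l$. The false statement $A$ is then asserted with probability at least $q$. Letting $M\to\infty$ and then $b\to\infty$ gives $q\to1$, although $\kappa(A)=1$.
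\end{example}

We now turn to spatial inference. Let $A_1,\dots,A_J$ be pairwise disjoint statements, and let $\kappa=\max_j\kappa(A_j)$. At threshold $a$, we assert $A_j$ on a cell $Q$ if $\inf_{s\in Q}r_{A_j}(Z(s))>a$. Let $U(a)$ be the set of undecided cells, on which no statement is asserted. Define
\begin{equation}\label{ak}
a_k=\Pb^{-1}\bigg(\frac{\alpha}{2\max(\kappa k,3)}\bigg),\qquad k=0,\dots,p.
\end{equation}
Starting from $k_0=p$, iterate $k_{l+1}=|U(a_{k_l})|$. This sequence is non-increasing, so it stops at a value $\hat k$ with $\hat k=|U(a_{\hat k})|$. Let $\hat\F_j$ be the union of the cells on which $A_j$ is asserted at threshold $a_{\hat k}$.

\begin{theorem}\label{spatial}
Suppose that Assumptions \ref{gauss} and \ref{cells} hold and that $0<\alpha\le1/2$.
\begin{enumerate}[label=(\alph*)]
\item For every signal and every covariance,
\[
\PP\big[\hat\F_j\subseteq\F_c(A_j)\text{ for all }j\big]\ge1-\alpha.
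\]
\item Let $S$ be finite and let all the $G^i(s)$ be independent. If \eqref{ak} is replaced by any positive non-decreasing sequence for which the conclusion of (a) holds for every signal, then $\kappa k\Pb(a_k)\le-\log(1-\alpha)$ for $1\le k\le p$.
\end{enumerate}
\end{theorem}

Thus, for small $\alpha$ and $\kappa k\ge3$, the tail probabilities in \eqref{ak} can be improved by a factor of at most about two, whichever statements are considered. Taking $A_1=A$ and $A_2=A^c$ gives nested confidence regions.

\begin{corollary}\label{sandwich}
Under the assumptions of Theorem \ref{spatial}, let $A$ be any statement and take $\kappa=\max\{\kappa(A),\kappa(A^c)\}$. The sets $\hat\F_c^+=\hat\F_1$ and $\hat\F_c^-=S\setminus\hat\F_2$ satisfy
\[
\PP\big[\hat\F_c^+\subseteq\F_c(A)\subseteq\hat\F_c^-\big]\ge1-\alpha ,
\]
and their threshold is $a_{\hat k}$, where $\hat k$ is the number of cells in $\hat\F_c^-\setminus\hat\F_c^+$.
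\end{corollary}

This is a finite-sample counterpart of the asymptotic principle that only the boundary of $\F_c$ affects coverage. For $M=1$ on a lattice, the rule is Holm's procedure with directional decisions, apart from its last two steps. That procedure was studied by \citet{Shaffer80} and \citet{Finner} under independence and special forms of dependence.

\begin{example}
For the symmetric difference of any number of excursion sets, Corollary \ref{sandwich} applies with $\kappa=1$. One may also let $A_1,\dots,A_J$ be the $2^M$ individual patterns, so that again $\kappa=1$. The sets $\hat\F_j$ then form the familiar colour-coded overlay of $M$ thresholded images, restricted to the cells on which every image is significant. All of its colours are simultaneously correct with probability at least $1-\alpha$, and $M$ affects the threshold only through the number of undecided cells.
\end{example}

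The role of $\kappa$ is not particular to thresholding. If $\Sigma$ is known and non-singular, the likelihood ratio statistic for the hypothesis that $A$ is null is
\[
\Lambda_A(Z)=\min_{\vartheta:\,r_A(\vartheta)=0}(Z-\vartheta)'\Sigma^{-1}(Z-\vartheta).
\]
The null set is an arbitrary union of orthants, so it is in general neither convex nor smooth. Nevertheless, $\kappa(A)$ degrees of freedom always suffice.

\begin{theorem}\label{lrt}
Let $Z\sim N(\theta,\Sigma)$ with $\Sigma$ non-singular, let $\kappa=\kappa(A)$ and let $x>0$.
\begin{enumerate}[label=(\alph*)]
\item If $r_A(\theta)=0$, then $\PP[\Lambda_A(Z)>x]\le\PP[\chi^2_\kappa>x]$.
\item If $\Sigma$ is the identity, the supremum of $\PP[\Lambda_A(Z)>x]$ over such $\theta$ is $2^{-\kappa}\sum_{k=1}^{\kappa}\binom{\kappa}{k}\PP[\chi^2_k>x]$.
\end{enumerate}
\end{theorem}

For ``some but not all'', part (b) is the formula of \citet{GS}. The bound in (a) is approached in Example \ref{extwo} as the correlation within each pair tends to $-1$, because the null set of each pair then shrinks to a line in whitened coordinates.

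\section{Logical Inference for the Linear Model}\label{sec3}

\subsection{Model Specification}\label{model}

Suppose that $n$ subjects are each observed under all $M$ conditions, with
\[
Y^i(s)=X\beta^i(s)+\epsilon^i(s),\qquad \mu^i(s)=L'\beta^i(s).
\]
The design matrix $X$, of full column rank, and the non-zero contrast $L$ are common to all conditions. The error fields $(\epsilon_l^i(s))_{i,s}$ of the subjects $l=1,\dots,n$ are independent copies of a centred Gaussian field with continuous paths and positive variances. Their covariance is otherwise arbitrary and is entirely unknown. Let $\nu=n-\operatorname{rank}(X)\ge2$, and let $T^i(s)$ be the least squares $t$-statistic for comparing $\mu^i(s)$ with $c$.

\subsection{Estimated Variances}

A simultaneous confidence bound for the variances would reintroduce a dependence on $M$. This can be avoided by using the scores
\[
\zeta^i(s)=\sqrt{\nu-1}\,\arctan\big(T^i(s)/\sqrt\nu\big).
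\]

\begin{theorem}\label{student}
In the model of Section \ref{model}, the bound of Theorem \ref{main}(a) holds at every location with $\zeta(s)$ in place of $Z$. If, in addition, Assumption \ref{cells} holds and the statements are pairwise disjoint, then the regions obtained from $\zeta$ at a fixed threshold $a$ satisfy
\[
\PP\big[\hat\F_j\subseteq\F_c(A_j)\text{ for all }j\big]\ge1-2\kappa p\Pb(a).
\]
\end{theorem}

No relation between $M$ and $n$ is required, and the transformation costs little. For $\nu=79$ and $\Pb(a)=0.001$, it corresponds to a $t$-threshold of $3.24$, whereas the Student quantile is $3.20$.

For the data-driven threshold $a_{\hat k}$ with estimated variances, we have only an asymptotic guarantee. It is uniform over signals and does not require Gaussian errors.

\begin{corollary}\label{clt}
Let $S$ be compact, and fix $M$, the cells, the disjoint statements and $\alpha\le1/2$. Let $\mu_n$ be any sequence of continuous signals. Suppose that the fields $(\hat\mu_n^i-\mu_n^i)/(\tau_n\sigma^i)$ converge jointly in distribution in $C(S)$ to centred, jointly Gaussian fields with unit variances. Suppose also that $\hat\sigma^i_n$ are continuous estimators with $\sup_{i,s}|\hat\sigma_n^i(s)/\sigma^i(s)-1|\to0$ in probability. Then the regions of Theorem \ref{spatial}(a), computed with $\hat\sigma_n^i$, have coverage at least $1-\alpha-o(1)$.
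\end{corollary}

\section{Conclusion and Discussion}\label{sec4}

Under Gaussian noise, one combinatorial number measures the multiplicity of a logical statement. It gives the exact size of the thresholding rule under independence and the size up to a factor of two under unknown correlation. It also bounds the degrees of freedom of the likelihood ratio test. Multiplied by the number of undecided cells, it calibrates spatial confidence regions without resampling and without estimating the boundary. Example \ref{exjoint} shows that unknown correlation between jointly Gaussian images is a much milder difficulty than unknown dependence in general.

The results have several limitations. For a single monotone statement $\kappa(A)=C(A)$, so Theorem \ref{main}(a) does not improve on the classical bound. For a given non-monotone statement, we have not located the worst-case constant between $\kappa$ and $2\kappa$. Our sharpness claims concern the rules studied here, and not all conceivable tests. The regions use spatial smoothness only through the choice of cells, so the bootstrap regions of \citet{MSN} can be narrower when the noise is smooth and the sample is large. Finally, we have not proved that the data-driven threshold is valid in finite samples when the variances are estimated.

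\appendix
\section{Supplementary Theory}\label{app}

Throughout, $\varphi$ is the standard normal density.

\subsection{A Supermartingale}

\begin{lemma}\label{minlemma}
Let $(C_y)$ be a finite family of bounded continuous semimartingales on $[t_0,t_1]$. Let $d_y$ and $d$ be bounded progressively measurable processes such that each $C_y-\int d_y\,dt$ is a supermartingale. Suppose that, almost surely and for almost every $t$, we have $d_y(t)\le d(t)$ for every $y$ minimising $C_y(t)$. Then $\min_yC_y-\int d\,dt$ is a supermartingale.
\end{lemma}

\begin{proof}
The function $F_\eta(x)=-\eta\log\sum_ye^{-x_y/\eta}$ is smooth and concave, and its gradient $(w_y)$ is a probability vector. By It\^o's formula, $F_\eta(C)-\int\sum_yw_y(C)d_y\,dt$ is a local supermartingale. It is bounded, so it is a supermartingale. As $\eta\downarrow0$, $F_\eta$ tends uniformly to the minimum, and $(w_y)$ tends to the uniform distribution on the minimisers. The claim follows by bounded convergence.
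\end{proof}

For $a>0$, $0\le t<1$ and $0\le r\le\infty$, put
\[
\psi_a(t,r)=\Pb\Big(\frac{a-r}{\sqrt{1-t}}\Big)+\Pb\Big(\frac{a+r}{\sqrt{1-t}}\Big),\qquad f_a(t,r)=\psi_a(t,r)-\psi_a(t,0).
\]
We have $\partial_t\psi_a+\frac12\partial_r^2\psi_a=0$ and $\partial_r\psi_a(t,0)=0$, whilst $\partial_r\psi_a>0$ for $0<r<\infty$. Also, $\lambda(t):=-\partial_t\psi_a(t,0)\ge0$. Define
\[
R_{A,a}(t,z)=\min_{y\notin A}\sum_{i}f_a\big(t,(y_iz_i)_-\big).
\]
This function is bounded, continuous and non-negative. Two further properties are immediate:
\begin{align}
&r_A(z)=0\ \Longrightarrow\ R_{A,a}(t,z)=0,\label{F1}\\
&z(t)\to z\text{ as }t\uparrow1\text{ and }r_A(z)>a\ \Longrightarrow\ \liminf_{t\uparrow1}R_{A,a}(t,z(t))\ge1.\label{F2}
\end{align}

\begin{lemma}\label{key}
Let $[t_0,t_1]\subset[0,1)$. Suppose that each coordinate of $Z(t)$ is either identically $+\infty$ on this interval, or satisfies $dZ_i=dW_i+b_i\,dt$ with $b_iZ_i\le0$ and $\int|b_i|\,dt<\infty$. Here the $W_i$ are standard Brownian motions in a common filtration, with arbitrary covariation. If $m\ge K$, with $K$ as in \eqref{K}, then
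\[
m\,\psi_a(t,0)+\sum_{j=1}^JR_{A_j,a}(t,Z(t))
\]
is a supermartingale on $[t_0,t_1]$.
\end{lemma}

\begin{proof}
Fix a pattern $y$ and a finite coordinate $i$. Apply Tanaka's formula to $(y_iZ_i)_-$, and then It\^o's formula to $f_a(t,(y_iZ_i)_-)$. The local time term vanishes because $\partial_r\psi_a(t,0)=0$. By the heat equation, the drift is
\[
\mathbf 1\{y_iZ_i<0\}\big[\lambda(t)+\partial_r\psi_a(t,|Z_i|)\operatorname{sgn}(Z_i)b_i\big]\le\lambda(t)\mathbf 1\{y_iZ_i<0\}.
\]
The same bound holds for an infinite coordinate, as $f_a(t,\infty)=1-\psi_a(t,0)$. Hence $C_y(t)=\sum_if_a(t,(y_iZ_i(t))_-)$ has drift at most $\lambda(t)|D_y(t)|$, where $D_y(t)=\{i:y_iZ_i(t)<0\}$.

By the occupation times formula, almost surely no coordinate vanishes at almost every $t$. Fix such a $t$, and let $y$ minimise $C_y(t)$ over the patterns outside $A_j$. If the pattern of $Z(t)$ is outside $A_j$, then $D_y(t)$ is empty. Otherwise, consider the face through $y$ whose free coordinates are $D_y(t)$. Every other pattern $y'$ in this face has $D_{y'}(t)\subsetneq D_y(t)$, so $C_{y'}(t)<C_y(t)$, and therefore $y'\in A_j$. The face thus contains exactly one pattern outside $A_j$, and $|D_y(t)|\le\kappa(A_j)$.

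Lemma \ref{minlemma} now shows that
\[
R_{A_j,a}(t,Z(t))-\int_{t_0}^t\lambda(u)\,\kappa(A_j)\,\mathbf 1\{\text{the pattern of }Z(u)\text{ lies in }A_j\}\,du
\]
is a supermartingale. Summed over $j$, the integrands are at most $K\lambda(u)\le m\lambda(u)$. Since $m\psi_a(t,0)$ has derivative $-m\lambda(t)$, the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{main}(a)}

Discard the statements that are not null at $\theta$, which does not increase $K$. Let $Z(t)=\theta+B(t)$, where $B$ is a Brownian motion with covariance $\Sigma$, so that $Z(1)$ has the law of $Z$. By \eqref{F1}, the supermartingale of Lemma \ref{key} with $m=K$ starts at $K\psi_a(0,0)=2K\Pb(a)$. By \eqref{F2}, its lower limit as $t\uparrow1$ is at least the number of statements asserted at $Z(1)$. Fatou's lemma completes the proof. \qed

\subsection{Proofs of Theorems \ref{main}(b) and \ref{lrt}(b), and of Corollary \ref{free}}

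When $\Sigma$ is the identity, both $r_A$ and $\Lambda_A^{1/2}$ have the form $H(z)=\min_{y\notin A}\|((y_iz_i)_-)_{i}\|$, with the maximum norm and the Euclidean norm respectively. We allow $\theta\in[-\infty,\infty]^M$, and call $\theta$ null if some $y\notin A$ has $y_i\theta_i\ge0$ for all $i$.

Fix $i$, and let $g(x)$ be the probability that $H(Z)>a$ when $Z_i$ is replaced by $x$. This function does not depend on $\theta_i$. It is non-increasing on $[-\infty,0]$ and non-decreasing on $[0,\infty]$, because $H$ has these properties in each coordinate. By independence, $\PP[H(Z)>a]=\int g(x)\varphi(x-\theta_i)\,dx$ for finite $\theta_i$. The derivative in $\theta_i$ is
\[
e^{-\theta_i^2/2}\int e^{\theta_ix}\varphi(x)\,dg(x).
\]
The last integral is non-decreasing in $\theta_i$, since $x\,dg(x)$ is a non-negative measure. So the derivative can change sign only from negative to positive, and on either half-line the probability is bounded by the larger of its values at the two endpoints. Given a null $\theta$ with associated pattern $y$, we may therefore replace each $\theta_i$ in turn by $0$ or by $y_i\cdot\infty$ without decreasing the probability.

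The infinite coordinates now define a face, which contains at least one pattern outside $A$. Suppose it contains two such patterns, differing in coordinate $i$. Then $\theta_i=0$, and both replacements $\theta_i=\pm\infty$ leave $\theta$ null. As $g\le\max\{g(-\infty),g(\infty)\}$, one of them does not decrease the probability. Repeating this step, we reach a face with exactly one pattern outside $A$. Its dimension is some $k\le\kappa(A)$, and $H(Z)$ then has the law of $\|((\xi_l)_-)_{l\le k}\|$ for independent standard normal $\xi_l$. The tail probability of this variable is largest when $k=\kappa(A)$, where it equals the stated expressions.

Conversely, take a face of dimension $\kappa(A)$ with a single pattern $y\notin A$. Put $\theta_i=y_i/b$ on its free coordinates and $\theta_i=y_ib$ on the others. Then $A$ is false at $\theta$, and the bound is attained in the limit $b\to\infty$. This proves both theorems.

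For Corollary \ref{free}, we must show that $\kappa(A)=1$ if and only if $A$ is a union of faces at pairwise Hamming distance at least two. Note that $\kappa(A)=1$ exactly when every two-dimensional face with three patterns in $A$ is contained in $A$. If $A$ is a union as described, three such patterns are connected, so they lie in a single face of the union, which then contains the fourth.

Conversely, suppose that $\kappa(A)=1$, and let $F$ be a maximal face contained in $A$. Suppose that reversing coordinate $i$ of some $y\in F$ gives a pattern in $A\setminus F$. Completing two-dimensional faces shows that the same holds for every neighbour of $y$ in $F$, and hence for all of $F$. This contradicts maximality. So the maximal faces are the connected components of $A$, as required. \qed

\subsection{Proof of Theorem \ref{spatial}}\label{proofspatial}

We need two further lemmas. For real $m\ge3$, let $a(m)=\Pb^{-1}(\alpha/(2m))$.

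\begin{lemma}\label{mono}
Let $\alpha\le1/2$ and $0\le t<1$, and fix finitely many $r_l\in[0,\infty)$. Put
\[
h(m)=m\,\psi_{a(m)}(t,0)+\sum_lf_{a(m)}(t,r_l).
\]
If $3\le m\le m'$ and $h(m)<1$, then $h(m')\le h(m)$.
\end{lemma}

\begin{proof}
It suffices to show that $h'(m)\le0$ whenever $h(m)<1$. Write $a=a(m)$, $v=\sqrt{1-t}$ and $b=a/v$. Both $a$ and $b$ increase with $m$. Also $b\ge\Pb^{-1}(1/12)>1.37$, so $b^2\ge\frac83\log2$.

The first term of $h$ equals $\alpha\Pb(a/v)/\Pb(a)$. It is non-increasing in $a$, because $\varphi/\Pb$ is increasing and $v\le1$. With $x=r_l/v$, each other term equals $\Pb(b-x)+\Pb(b+x)-2\Pb(b)$. Its derivative in $b$ is
\begin{equation}\label{deriv}
2\varphi(b)-\varphi(b-x)-\varphi(b+x)=2\varphi(b)\big\{1-e^{-x^2/2}\cosh(bx)\big\}.
\end{equation}
Suppose first that $x\le b$. Since $u^{-2}\log\cosh u$ is decreasing on $(0,\infty)$,
\[
\log\cosh(bx)\ge\frac{x^2}{b^2}\log\cosh(b^2)\ge\frac{x^2}{b^2}(b^2-\log2)\ge\frac{x^2}{2},
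\]
so \eqref{deriv} is not positive.

Now let $w=x-b>0$, and suppose that \eqref{deriv} is positive. Then $\varphi(w)<2\varphi(b)$, so $w^2>b^2-2\log2\ge b^2/4$. We claim that $\Pb(w)\le4\Pb(b)$. This is clear if $w\ge b$. If $w<b$, we use the fact that $u\Pb(u)/\varphi(u)$ is increasing on $(0,\infty)$, which gives $\Pb(w)/\Pb(b)\le(b/w)\varphi(w)/\varphi(b)<4$. As all terms of $h$ are non-negative and $m\ge3$,
\[
h(m)\ge2m\Pb(b)+1-\Pb(w)-2\Pb(b)\ge1.
\]
Hence \eqref{deriv} cannot be positive when $h(m)<1$.
\end{proof}

\begin{lemma}\label{glue}
Let $B$ be a Brownian motion in $\R^d$ whose coordinates have unit variance and any correlation. Let $V:[0,1)\times\R^d\to[0,1]$ be lower semicontinuous. Suppose that, at every $(t,z)$,
\begin{equation}\label{local}
\E V(t+\delta,z+B(\delta))\le V(t,z)+o(\delta)\qquad\text{as }\delta\downarrow0.
\end{equation}
Then $\E V(t_1,z+B(t_1))\le V(0,z)$ for all $t_1<1$ and all $z$.
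\end{lemma}

\begin{proof}
Let $g\le V(t_1,\cdot)$ be bounded and continuous, and let $\varepsilon>0$. The function
\[
w(t,z)=V(t,z)-\E g(z+B(t_1-t))+\varepsilon\big\{|z|^2+(d+1)(t_1-t)\big\}
\]
is lower semicontinuous and tends to infinity with $|z|$, so it attains its minimum on $[0,t_1]\times\R^d$. At a minimiser with $t<t_1$, we would have
\[
0\le\E w(t+\delta,z+B(\delta))-w(t,z)\le-\varepsilon\delta+o(\delta),
\]
which is impossible. The minimum is therefore attained at $t=t_1$, where $w\ge0$. In particular $w(0,z)\ge0$. Let $\varepsilon\downarrow0$, and then let $g$ increase to $V(t_1,\cdot)$, which is possible by lower semicontinuity.
\end{proof}

\noindent\emph{Step 1: one point for each cell.} For every cell $Q$ there is a non-random $s_Q\in Q$ such that each $A_j$ which is false somewhere on $Q$ is null at $\theta(s_Q)$. Indeed, the sets $\{s\in Q:r_{A_j}(\theta(s))>0\}$ are disjoint and relatively open. If they do not cover $Q$, choose $s_Q$ outside all of them. If they do, then by connectedness one of them is the whole of $Q$. The corresponding statement is true throughout $Q$, the others are null throughout $Q$, and any point will serve.

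From now on, write $\theta=(\theta(s_Q))_Q$ and $Z=(Z(s_Q))_Q$, which are vectors in $\R^{pM}$. For $z=(z_Q)_Q\in\R^{pM}$, define
\[
\W(z)=\{Q: r_{A_j}(z_Q)>0\text{ for some $j$ with }r_{A_j}(\theta_Q)=0\}.
\]
Note that $\W(\theta)$ is empty, and that $\W(z')\supseteq\W(z)$ for all $z'$ near $z$. Let $\mathcal E$ be the event that every set of cells $I\supseteq\W(Z)$ contains a cell $Q$ with $\max_jr_{A_j}(Z_Q)>a_{|I|}$.

\medskip\noindent\emph{Step 2: a failure of coverage implies $\mathcal E$.} If $I\subseteq U(a_{|I|})$, then $|I|\le k_l$ for every $l$ by induction, and so $I\subseteq U(a_{\hat k})$. Suppose that coverage fails on a cell $Q$. By Step 1, $Q\in\W(Z)$, whilst $Q\notin U(a_{\hat k})$. So no $I\supseteq\W(Z)$ is contained in $U(a_{|I|})$. A statement asserted on a cell is also asserted at its chosen point, and $\mathcal E$ follows.

\medskip\noindent\emph{Step 3: a function satisfying Lemma \ref{glue}.} For a set of cells $I$, let $m_I=\max(\kappa|I|,3)$, so that $a_{|I|}=a(m_I)$. Define
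\[
V_I(t,z)=m_I\,\psi_{a_{|I|}}(t,0)+\sum_{Q\in I}\sum_jR_{A_j,a_{|I|}}(t,z_Q),\qquad
V(t,z)=\min\Big\{1,\ \min_{I\supseteq\W(z)}V_I(t,z)\Big\}.
\]
Each set $\{z:\W(z)\subseteq I\}$ is closed, so $V$ is lower semicontinuous.

Let $B$ be a Brownian motion with the covariance of $Z$. Regard ``$A_j$ holds at $s_Q$'', for $j\le J$ and $Q\in I$, as statements in $pM$ variables. Adding irrelevant variables changes neither $\kappa(A_j)$ nor $R_{A_j,a}$. Since the $A_j$ are disjoint, this family has $K\le m_I$. Lemma \ref{key} gives
\begin{equation}\label{super}
\E V_I(t+\delta,z+B(\delta))\le V_I(t,z)\qquad\text{whenever }t+\delta<1.
\end{equation}

We now verify \eqref{local} at a given $(t,z)$. It is trivial if $V(t,z)=1$. Otherwise $V(t,z)=V_I(t,z)<1$ for some $I\supseteq\W(z)$. Let $I'$ be obtained by adding to $I$ all cells with $\max_jr_{A_j}(z_Q)=0$. By \eqref{F1}, the added cells contribute nothing to the double sum. Keeping the minimising patterns of $V_I(t,z)$ fixed and applying Lemma \ref{mono} gives $V_{I'}(t,z)\le V_I(t,z)$. Hence $V_{I'}(t,z)=V(t,z)$.

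On each cell outside $I'$, some non-null statement has positive margin at $z$. This remains true near $z$, and by disjointness no null statement then has positive margin on that cell. So $\W(z')\subseteq I'$, and $V(\cdot,z')\le V_{I'}(\cdot,z')$, for all $z'$ in a neighbourhood of $z$. The point $z+B(\delta)$ lies outside this neighbourhood with probability $o(\delta)$. Since $V\le1$ and $V_{I'}\ge0$, inequality \eqref{super} for $I'$ yields \eqref{local}.

\medskip\noindent\emph{Step 4: conclusion.} Represent $Z$ as $\theta+B(1)$. By Lemma \ref{glue}, for all $t<1$,
\[
\E V(t,\theta+B(t))\le V(0,\theta)\le V_\emptyset(0,\theta)=\alpha .
\]
For $t$ close to $1$ we have $\W(\theta+B(t))\supseteq\W(Z)$. On $\mathcal E$, property \eqref{F2} therefore gives $V(t,\theta+B(t))\to1$. By Fatou's lemma, $\PP[\mathcal E]\le\alpha$. This proves (a).

For (b), choose $j$ with $\kappa(A_j)=\kappa$. At $k$ of the voxels, use the means which approach the supremum in Theorem \ref{main}(b). At the others, use $\theta=by$ with $y\in A_j$ and $b\to\infty$. With probability tending to one, these other voxels are decided at threshold $a_p$, and then $a_{\hat k}\le a_k$. The limiting coverage is thus at most $\Phi(a_k)^{\kappa k}\le\exp\{-\kappa k\Pb(a_k)\}$, and this must be at least $1-\alpha$. \qed

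\subsection{Proof of Theorem \ref{lrt}(a)}

Let $q_y(z)$ be the squared Mahalanobis distance from $z$ to the closed orthant $O_y=\{\vartheta:y_i\vartheta_i\ge0\text{ for all }i\}$, so that $\Lambda_A=\min_{y\notin A}q_y$. Each $q_y$ has a Lipschitz gradient. Let $\pi$ be the projection of $z$ onto $O_y$ in this metric, let $\ell=\Sigma^{-1}(z-\pi)$, and let $D_y=\{i:\pi_i=0\}$. For $z$ outside finitely many hyperplanes, the optimality conditions are strict: $y_i\ell_i<0$ on $D_y$, and $\ell_i=0$ off $D_y$. Near such a point, $q_y$ is the squared distance to a subspace of codimension $|D_y|$. Hence
\[
\operatorname{tr}(\Sigma\nabla^2q_y)=2|D_y|,\qquad \nabla q_y'\,\Sigma\,\nabla q_y=4q_y .
\]

Suppose that $y$ attains the minimum at such a point. Let $y'\ne y$ agree with $y$ off $D_y$, and choose $i$ with $y_i'=-y_i$. For small $\varepsilon>0$, adding $\varepsilon y'_i$ to coordinate $i$ of $\pi$ gives a point of $O_{y'}$. This point is strictly closer to $z$ than $\pi$ is, because $y_i'\ell_i>0$. Thus $y'\in A$, and it follows that $|D_y|\le\kappa$.

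Let $\Psi(t,q)=\PP[|w+\sqrt{1-t}\,\xi|^2>x]$, where $\xi$ is standard normal in $\R^\kappa$ and $|w|^2=q$. This function is smooth on $[0,1)\times[0,\infty)$ and increasing in $q$. It solves
\[
\partial_t\Psi+\kappa\,\partial_q\Psi+2q\,\partial_q^2\Psi=0.
\]
Let $Z(t)=\theta+B(t)$, where $B$ has covariance $\Sigma$. As $\Sigma$ is non-singular, It\^o's formula extends by mollification to functions with locally Lipschitz gradient. It shows that $\Psi(t,q_y(Z(t)))$ has drift $(|D_y|-\kappa)\partial_q\Psi$. This drift is bounded on compact subintervals of $[0,1)$, and is non-positive whenever $y$ is a minimiser.

By Lemma \ref{minlemma}, $\Psi(t,\Lambda_A(Z(t)))$ is a supermartingale. It starts at $\Psi(0,0)=\PP[\chi^2_\kappa>x]$, and it tends to one on the event $\Lambda_A(Z(1))>x$. Fatou's lemma gives the result. \qed

\subsection{Proof of Theorem \ref{student}}

Fix a location. Reversing coordinates, together with the statements, does not change $K$, so we may assume that $\mu^i\ge c$ for all $i$. We may also assume that $\gamma=a/\sqrt{\nu-1}<\pi/2$, since otherwise nothing is asserted.

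\medskip\noindent\emph{Reduction to a sphere.} In the canonical form of the linear model,
\[
\frac{T^i}{\sqrt\nu}=\frac{\delta_i+\langle u,e_i\rangle}{|e_i-\langle u,e_i\rangle u|}.
\]
Here $\delta_i$ is a positive multiple of $\mu^i-c$, and $u$ is a fixed unit vector in $\R^{\nu+1}$. The matrix with columns $e_1,\dots,e_M$ has $\nu+1$ independent and identically distributed centred Gaussian rows. Its law is invariant under rotations of $\R^{\nu+1}$. We may therefore take $u$ to be uniform on the sphere and independent of the $e_i$, and we condition on the $e_i$.

Let $h_i=\delta_i/|e_i|$, and let $\omega_i\in(0,\pi)$ be the angle between $u$ and $-e_i$. Then $T^i/\sqrt\nu=(h_i-\cos\omega_i)/\sin\omega_i$, so
\[
\zeta^i>a\iff\cos(\omega_i-\gamma)<h_i\cos\gamma,\qquad
\zeta^i<-a\iff\cos(\omega_i+\gamma)>h_i\cos\gamma.
\]
If $h_i\ge1$, then $\zeta^i\ge0$, and we set $Z_i=+\infty$. If $h_i<1$, define $\rho_i\in(\gamma,\pi/2]$ by $\cos\rho_i=h_i\cos\gamma$, and set $Z_i=\sqrt{\nu-1}\,(\omega_i-\rho_i)$. The two conditions above are then equivalent to $Z_i>a$ and $Z_i<-a$ respectively. Consequently, every statement asserted at $\zeta$ is asserted at $Z$.

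\medskip\noindent\emph{Interpolation.} For $0<t\le1$, let $u(t)$ be a stationary Brownian motion on the sphere, evaluated at time $(\log t)/(\nu-1)$, with $u(1)=u$. Let $\omega_i(t)$ be its angle to $-e_i$. Since $\nu\ge2$, this angle stays in $(0,\pi)$, and
\[
d\omega_i=\frac{dW_i}{\sqrt{(\nu-1)t}}+\frac{\cot\omega_i}{2t}\,dt
\]
for standard Brownian motions $W_i$ in a common filtration.

If $h_i<1$, put $t_i=\cos^2\rho_i<1$. For positive $t\ge t_i$, define
\[
\rho_i(t)=\arccos\big(t^{-1/2}\cos\rho_i\big),\qquad Z_i(t)=\sqrt{(\nu-1)t}\,\{\omega_i(t)-\rho_i(t)\}.
\]
In all other cases put $Z_i(t)=+\infty$. Then $Z(1)=Z$. As $\rho_i'(t)=\cot\rho_i(t)/(2t)$, for $t>t_i$ we have
\[
dZ_i=dW_i+\frac{\sqrt{\nu-1}}{2\sqrt t}\Big[\{\omega_i(t)+\cot\omega_i(t)\}-\{\rho_i(t)+\cot\rho_i(t)\}\Big]dt .
\]
The function $x+\cot x$ is decreasing on $(0,\pi)$, so the drift has the opposite sign to $Z_i$. It is integrable near a positive $t_i$, because $\rho_i(\cdot)$ is absolutely continuous.

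Consider $N(t)=K\psi_a(t,0)+\sum_jR_{A_j,a}(t,Z(t))$, where the sum is over the null statements. By Lemma \ref{key}, it is a supermartingale between consecutive times $t_i$. At a positive $t_i$, the coordinate $Z_i$ falls from $+\infty$ to a positive value, which cannot increase $N$. So $N$ is a bounded supermartingale on $(0,1)$.

As $t\downarrow0$, the coordinates with $\delta_i>0$ are eventually $+\infty$, and those with $\delta_i=0$ tend to zero. Each null statement excludes some pattern with $y_i=1$ wherever $\delta_i>0$. Hence $N(t)\to2K\Pb(a)$. Property \eqref{F2} and Fatou's lemma give the required bound conditionally on the $e_i$, and thus unconditionally.

For the spatial claim, apply this bound at each of the $p$ points $s_Q$ from Step 1 of Section \ref{proofspatial}, and sum. \qed

\subsection{Proof of Corollary \ref{clt}}

Choose points $s_{Q,n}$ for the signal $\mu_n$ as in Step 1 of Section \ref{proofspatial}. Steps 1 and 2 do not use normality, so a failure of coverage implies the event $\mathcal E$ for the estimated scores at these points.

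Any subsequence has a further subsequence along which the points $s_{Q,n}$ converge, the standardised means $\theta_n(s_{Q,n})$ converge in $[-\infty,\infty]^M$, and the list of null statements at each point is constant. Let $G$ be the limiting field. Along this subsequence, the estimated scores and the Gaussian vector $(\theta_n(s_{Q,n})+G(s_{Q,n}))_Q$ have the same weak limit in $[-\infty,\infty]^{pM}$. No coordinate of this limit has a finite atom.

The event $\mathcal E$ is determined by the positions of the coordinates relative to the finitely many values $0,\pm a_0,\dots,\pm a_p$. Its probabilities under the two vectors therefore have the same limit. For the Gaussian vector, each probability is at most $\alpha$ by Step 4. \qed

\end{document}
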